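# Doubly Stochastic Adversarial Training up to Half the Class Separation: A Polynomial Bound for Laplacian Features and a Lower Bound for RBF Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training asks a classifier to be correct on a ball around every training point. This is possible at every radius below half the distance between the classes. The adv-SVM of Wu, Hu and Gu replaces these balls by balls in the kernel space and trains with doubly stochastic gradients (DSG). In this paper, we study how far the approach can be pushed under Euclidean attacks. We take $n$ points in $\mathbb R^d$, classes at distance at least $2$, and radius $1-\gamma$.

We first observe that, for $d\ge n$, the adv-SVM objective can return a constant classifier already at radius $O(n^{-1/2})$. Next, we construct for every dataset a robust classifier with unit margin and Laplacian kernel norm at most $n^{O(1/\eta)}\gamma^{-3/4-\eta}$, for any $\eta\in(0,1]$. The bound does not depend on the dimension or the diameter, and the exponent $3/4$ is optimal for this kernel. Given an input-space attack oracle, a DSG algorithm therefore stops after $\tilde O(d\,n^{O(1)}\gamma^{-4})$ features. The previous dimension-polynomial guarantee for data-independent features was exponential in $1/\gamma$.

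Finally, we prove that the RBF kernel admits no such bound. For small $\gamma$, $n\ge\gamma^{-1/2}$ and $d\ge\gamma^{-3/2}\ln n$, some dataset requires $n^{\Omega(\gamma^{-1/2}/\ln(1/\gamma))}$ random RBF features, at every bandwidth and with arbitrary weights.

## 1 Introduction

| Method | Reference | Features | Radius | Number of features |
|---|---|---|---|---|
| adv-SVM | Wu et al. 2021 | radial kernel | can collapse at $3/\sqrt{2n}$ (Proposition 1) | – |
| Wide network | Zhang et al. 2020 | ReLU | $1-\gamma$ | $\mathrm{poly}(d,n^{1/\gamma})$ suffice |
| Algorithm 1 | Theorem 2 | Laplacian | $1-\gamma$ | $\tilde O(d\,n^{O(1)}\gamma^{-4})$ suffice |
| Any weights | Theorem 3 | RBF | $1-\gamma$ | $n^{\Omega(\gamma^{-1/2}/\ln(1/\gamma))}$ needed |

*Table 1: Robust fitting at class separation 2. Zhang et al. assume spherical data with all pairs of points separated, and their bound is shown for constant separation. The last row is a worst-case bound in the range of Theorem 3.*

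Learning models can be misled by small perturbations of their inputs. Adversarial training responds by minimizing the worst loss near each example. For kernel support vector machines (SVMs), Wu, Hu and Gu (2021) made this problem scalable in two steps. They enlarged the perturbation set to a ball in the kernel space, which gives a closed-form loss. They then applied DSG (Dai et al. 2014), which draws one random feature per iteration. Their formulation covers RBF and Laplacian kernels, and their experiments use RBF.

Their $O(1/t)$ analysis concerns convergence to the optimum of the relaxed objective. It does not say how large a radius can be defended, or with how many features. No classifier can defend half the class separation on every dataset, so we measure the cost of coming within a relative gap $\gamma$ of this limit.

The best dimension-polynomial guarantee we know for data-independent features has $1/\gamma$ in the exponent (Zhang et al. 2020). The same loss appears in the obvious kernel construction. A bump at each training point must fall by a factor $n$ across a shell of width $\gamma$, and a Gaussian bump that does so varies by $n^{\Omega(1/\gamma)}$ inside the ball.

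We avoid this loss by placing the bumps at midpoints of oppositely labeled pairs. A constant-factor approximation to the nearest midpoint already determines the label, however small $\gamma$ is. The Laplacian kernel contains Gaussians of all bandwidths and can carry out this approximate search at every scale. One RBF bandwidth cannot.

Our contributions are the following:

- We show that the kernel-space ball limits the worst-case radius to $O(n^{-1/2})$ in high dimension, whereas the Laplacian kernel reaches $1-\gamma$ with norm polynomial in $n$ and $1/\gamma$. We determine the optimal exponent of $\gamma$ for this kernel.
- We give a DSG algorithm that stops after polynomially many updates against any adaptive attacker. With an exact attacker, its output is robust.
- We prove a lower bound for every classifier built from random RBF features. At $\gamma=n^{-2}$ and $d\ge n^3\ln n$, RBF needs $e^{\Omega(n)}$ features, while polynomially many Laplacian features suffice. On bounded data, the factor $\gamma^{-1/2}$ in the exponent is optimal up to logarithms.

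These are worst-case results about the balls around the training points. The attacker is treated as an oracle. The constants in the exponents of $n$ are far from practical, and we report no experiments.

## 2 Related Work

Four lines of research are closest to ours.

- **Perturbations in the kernel space.** The ball relaxation is due to Xu, Caramanis and Mannor (2009), and Ribeiro et al. (2025) develop it for regression. Yadav et al. (2026) describe input-space training as an open problem and propose a linearization. Their empirical comparison of Gaussian and Laplacian models is mixed.
- **Adversarial training near initialization.** Gao et al. (2019) need width exponential in $d$, and Zhang et al. (2020) obtain the bound in Table 1. Our training analysis has the same form as theirs: a robust comparator combined with uniform approximation. The improvement comes from a new comparator, for a different family of features.
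- **Robust memorization.** Deep ReLU networks with data-dependent weights reach every admissible radius with $\tilde O(nd^2)$ parameters; see Kim, Moon and Yun (2025) and the references there. These constructions give no bound for a fixed kernel.
- **Limits of random features and smooth kernels.** Dohmatob (2021) and Bombari, Kiyani and Mondelli (2023) bound the sensitivity of random feature models on random data. Belkin (2018) limits the capacity of smooth kernels through their approximation properties, an idea that also enters Theorem 3.

Several tools are borrowed. The pairwise viewpoint resembles that of $C^{1,1}$ extension (Le Gruyer 2009). Random partitions of unity across scales follow Lee and Naor (2005). We also use Gaussian smoothing of decision regions (Cohen, Rosenfeld and Kolter 2019) and the positive Gaussian feature map of Choromanski et al. (2021).

## 3 Background

### 3.1 Adversarial Training

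Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i=1,\dots,n$, where $n\ge2$. Norms of vectors are Euclidean. The dataset is **separated** if $\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$. Points of the same class may be arbitrarily close.

An example $(x,y)$ is **admissible** if $y=y_i$ and $\|x-x_i\|\le\epsilon$ for some $i$. A function $f$ is **robust** if $yf(x)>0$ on all admissible examples. It has **unit margin** if $yf(x)\ge1$ on all of them. Except in Proposition 1, we set $\epsilon=1-\gamma$ with $0<\gamma\le1/2$.

For a kernel $k(x,x')=\kappa(\|x-x'\|)$ with $\kappa$ nonincreasing, adv-SVM minimizes

$$\frac12\|f\|^2+\frac Cn\sum_{i=1}^n\big[1-y_i(f(x_i)+b)+\epsilon'\|f\|\big]_+,\qquad \epsilon'=\sqrt{2\kappa(0)-2\kappa(\epsilon)}. \tag{1}$$

Here $\|f\|$ is the norm in the reproducing kernel Hilbert space (RKHS) of $k$.

### 3.2 Random Feature Approximation

Both kernels below have the form $k(x,x')=\mathbb E\cos(\omega^T(x-x'))$ (Rahimi and Recht 2007).

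- The RBF kernel $e^{-\|x-x'\|^2/(2\sigma^2)}$ has $\omega\sim N(0,\sigma^{-2}I)$.
- The Laplacian kernel $e^{-\|x-x'\|}$ has $\omega=G/|Z|$, with independent $G\sim N(0,I)$ and $Z\sim N(0,1)$.

After drawing $t$ frequencies, DSG holds a function of the form

$$f(x)=b+\sum_{l=1}^t\big(\alpha_l\cos\omega_l^Tx+\beta_l\sin\omega_l^Tx\big). \tag{2}$$

Let $\mathcal H$ be the RKHS of the Laplacian kernel, and let $\mathcal H_s$ be that of $e^{-s\|x-x'\|^2}$. The two are linked by the classical identity

$$e^{-r}=\int_0^\infty e^{-sr^2}\varrho(s)\,ds,\qquad \varrho(s)=\frac{e^{-1/(4s)}}{2\sqrt\pi\,s^{3/2}}. \tag{3}$$

For $s\ge1$ we have $\varrho(s)\ge s^{-3/2}/5$. We use three standard facts (Aronszajn 1950; Steinwart and Christmann 2008).

- **(F1)** A function $f$ lies in the RKHS of $k$ with norm at most $B$ if and only if $|\sum_ia_if(u_i)|^2\le B^2\sum_{i,j}a_ia_jk(u_i,u_j)$ for all finite sums. In particular, restricting the domain does not increase the norm.
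- **(F2)** If $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, then $\langle w,\Phi(\cdot)\rangle$ has norm at most $\|w\|$.
- **(F3)** $\|fg\|_{\mathcal H_{s+s'}}\le\|f\|_{\mathcal H_s}\|g\|_{\mathcal H_{s'}}$.

## 4 Adversarial Training in the Input Space

In this section, we explain why the relaxation must be dropped and then construct a robust classifier of small norm. All proofs are in the appendix.

### 4.1 Limit of the Kernel-Space Ball

**Proposition 1.** *Let $n$ be even, $d\ge n$ and $3/\sqrt{2n}\le\epsilon<1$. There is a separated dataset on which every minimizer of (1) has $f=0$. This holds for every positive definite kernel of the form in (1) and every $C>0$.*

### 4.2 Reduction to Midpoints

We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+2}$.

**Lemma 1.** *For every separated dataset, there are $N\le n^2$ points $z_p\in\mathbb R^{d+2}$ and vectors $v_p$ with $\|v_p\|^2\le12$ that have the following property. Put*

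$$\Delta_p(x)=\|x-z_p\|^2,\qquad \Delta_*(x)=\min_p\Delta_p(x),\qquad g_p(x)=\langle v_p,x-z_p\rangle .$$

*Then every admissible $(x,y)$ satisfies $\gamma\le\Delta_*(x)\le2$ and*

$$y\,g_p(x)\ge2\Delta_*(x)-\Delta_p(x)\quad\text{for all }p. \tag{4}$$

The point $z_p$ is a lifted midpoint of two oppositely labeled points, and $g_p$ vanishes on their bisector. By (4), any $z_p$ whose distance is less than $\sqrt2$ times the smallest distance gives the correct label. This tolerance does not depend on $\gamma$.

### 4.3 Construction of the Robust Classifier

We select an approximately nearest midpoint by adding Gaussian noise to $x$. The selection probabilities sum to one, which prevents a loss of a power of $n$ at each scale. They also have small norm after damping.

**Lemma 2.** *Let $W$ be a standard Gaussian vector, $V$ a measurable set, and $\psi(x)=\Pr[x+\tau W\in V]$. For all $z,v$ and $s\ge\tau^{-2}$, the function $\psi(x)\langle v,x-z\rangle e^{-s\|x-z\|^2}$ has norm at most $\tau\|v\|$ in $\mathcal H_s$.*

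Fix $\eta\in(0,1]$ and set

$$K=\lceil25/\eta\rceil,\qquad L=\lceil\ln(4n^2)\rceil\ge3,\qquad M=600KL .$$

For a scale $\theta>0$, let $\tau^2=\theta/(200L)$. Let $\psi_p^\theta(x)$ be the probability that $z_p$ is the midpoint nearest to $x+\tau W$, with ties broken by a fixed order.

The damping in Lemma 2 is too steep to use directly. We flatten it with the polynomial

$$Q(v)=\Pr[\mathrm{Bin}(2M,v)\ge M]=\sum_{j=M}^{2M}c_jv^j .$$

It maps $[0,1]$ into $[0,1]$ and is at least $1/2$ on $[1/2,1]$. Expanding the binomial probabilities gives $\sum_j|c_j|\le9^M$. Define

$$F_\theta=\sum_p\psi_p^\theta\;Q\big(e^{-\Delta_p/(3K\theta)}\big)\,g_p,\qquad f^\star=\int_{\gamma/K}^{2}F_\theta\,\theta^{-2-\eta}\,d\theta . \tag{5}$$

**Lemma 3 (One scale).** *Let $(x,y)$ be admissible and put $w=\Delta_*(x)/\theta$. If $w\le1$, then $yF_\theta(x)\ge-\frac54\theta$. If $w\ge1$, then*

$$yF_\theta(x)\ge\Delta_*(x)\Big(\tfrac17\,\mathbf 1[w\le K]-\tfrac14e^{-3(w-1)}\Big).$$

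**Theorem 1 (Polynomial norm).** *There is an absolute constant $c$ such that, for every separated dataset in any dimension, every $\gamma\in(0,1/2]$ and every $\eta\in(0,1]$, the function $f^\star$ has unit margin and*

$$\|f^\star\|_{\mathcal H}\le n^{c/\eta}\,\gamma^{-3/4-\eta}.$$

**Proposition 2.** *Let $\gamma\le1/3$ and $d\ge1+\gamma^{-1/2}$. On the dataset $(e_1,+1),(-e_1,-1)$, if $f+b$ has unit margin, then $\|f\|_{\mathcal H}\ge\gamma^{-3/4}/\sqrt5$.*

**Remark 1.** The exponent $3/4$ is therefore optimal among dimension-free bounds for this kernel. We have not optimized $c$; the proof gives a value of order $10^5$.

## 5 Learning Strategy

We keep the doubly stochastic update and feed it adversarial examples from the input space. Without the regularizer, the update becomes a perceptron step with one fresh frequency.

> **Algorithm 1.** Set $f_0=0$. For $t=1,2,\dots$:
>
> 1. Ask the attacker for an admissible $(\tilde x_t,\tilde y_t)$ with $\tilde y_tf_{t-1}(\tilde x_t)\le0$. If it returns none, output $f_{t-1}$.
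> 2. Draw a fresh frequency $\omega_t$.
> 3. Set $f_t(x)=f_{t-1}(x)+\tilde y_t\cos(\omega_t^T(x-\tilde x_t))$.

The attacker may see the whole history, but not future frequencies. It is **exact** if it returns an example whenever one exists. In that case the output is robust.

## 6 Convergence Analysis

### 6.1 Convergence Analysis on the Laplacian Kernel

**Theorem 2 (Convergence against adaptive attacks).** *Use the Laplacian kernel, or the RBF kernel with $\sigma=1$. Suppose that some function in its RKHS has unit margin and norm at most $B$, where $B\ge1$. For every attacker and every $\beta\in(0,1/2]$, with probability at least $1-\beta$, Algorithm 1 stops after*

$$O\big(dB^4\ln(Bnd/\beta)\big)$$

*updates. In particular, with the Laplacian kernel it stops after $\tilde O(d\,n^{O(1)}\gamma^{-4})$ updates on every separated dataset.*

### 6.2 Lower Bound on the RBF Kernel

**Theorem 3 (Lower bound for arbitrary weights).** *There is an absolute constant $c'>0$ with the following property. Let $\gamma\le10^{-4}$, $n\ge\gamma^{-1/2}$ and $d\ge\gamma^{-3/2}\ln n$. There is a separated dataset of at most $n$ points, linearly separable and contained in the ball of radius 2, such that for every $\sigma>0$ and $t\ge1$,*

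$$\Pr\big[\text{some function of the form (2) is robust}\big]\le500\,t^2\,n^{-c'/(\sqrt\gamma\,\ln(1/\gamma))}.$$

*The probability is over independent $\omega_1,\dots,\omega_t\sim N(0,\sigma^{-2}I)$.*

**Proposition 3.** *Every separated dataset in the ball of radius 2 has a unit-margin classifier in the RBF space with $\sigma=1$ whose norm is $\exp(O(\gamma^{-1/2}\ln^2(n/\gamma)))$.*

**Remark 2.** Theorem 3 places no condition on the weights. It therefore holds for every loss, stepsize and regularizer, and for a bandwidth chosen with knowledge of the data. At $\gamma=n^{-2}$ it requires $e^{\Omega(n)}$ features. Proposition 3 and Theorem 2 show that, on bounded data, the factor $\gamma^{-1/2}$ is optimal up to logarithms.

## 7 Conclusion

The radius of doubly stochastic adversarial training can be raised from a worst-case $O(n^{-1/2})$ to any fraction $1-\gamma$ of its limit, with a number of features polynomial in $d$, $n$ and $1/\gamma$. This uses input-space attacks and the Laplacian kernel. No choice of bandwidth or weights achieves it with random RBF features. The best exponent of $n$ in Theorem 1 remains open.

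## Appendix A: Proofs for Section 4

**Proof of Proposition 1.** Take $x_i=\sqrt2e_i$ with balanced labels, and let $\phi$ be the feature map. Divide the segment from $x_1$ to $x_2$ into $\lceil2/\epsilon\rceil\le3/\epsilon$ pieces of length at most $\epsilon$. The triangle inequality gives $\|\phi(x_1)-\phi(x_2)\|\le3\epsilon'/\epsilon$. Hence

$$\Big\|\frac1n\sum_iy_i\phi(x_i)\Big\|^2=\frac{\kappa(0)-\kappa(2)}n=\frac{\|\phi(x_1)-\phi(x_2)\|^2}{2n}\le\epsilon'^2 .$$

Since $\sum_iy_i=0$, the average loss in (1) is at least 1. So the objective is at least $\frac12\|f\|^2+C$, while $(f,b)=(0,0)$ attains $C$. ∎

**Proof of Lemma 1.** For each $i$, add the point $x_i+2y_ie_{d+1}$ with label $-y_i$. An added point is at distance at least 2 from every original point, and at least 4 from every added point of the other class. The enlarged dataset is thus separated, with $n$ points in each class.

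Write $U_a(x)=\|x-a\|^2-\epsilon^2$. For a pair $p=(a,a')$ with $a$ positive and $a'$ negative, put

$$h_p=\tfrac14\|a-a'\|^2-\epsilon^2\ge\gamma,\qquad z_p=\tfrac12(a+a')+\sqrt{h_p}\,e_{d+2},\qquad v_p=a-a'.$$

For $x\in\mathbb R^d$, the parallelogram identity and direct expansion give

$$\Delta_p=\tfrac12(U_a+U_{a'})\ge h_p,\qquad g_p=\tfrac12(U_{a'}-U_a).$$

Let $(x,+1)$ be admissible. Then $\min_aU_a\le0$, so

$$2\Delta_*=\min_aU_a+\min_{a'}U_{a'}\le\min_{a'}U_{a'} .$$

Therefore $g_p=U_{a'}-\Delta_p\ge2\Delta_*-\Delta_p$. The case $y=-1$ is symmetric.

If $\|x-x_i\|\le\epsilon$, the pair formed by $x_i$ and its added point has $\Delta_p\le2$. We may therefore discard all pairs with $h_p>2$ without changing $\Delta_*$ on admissible examples. The remaining pairs have $\|v_p\|^2\le12$. ∎

**Proof of Lemma 2.** For $r>0$, put $u=\sqrt{2r}\,(x-z)$ and $\Phi_r(x)=e^{\langle W,u\rangle-\|u\|^2}$. Then $\mathbb E[\Phi_r(x)\Phi_r(x')]=e^{-r\|x-x'\|^2}$, so $\Phi_r$ is a feature map for $\mathcal H_r$.

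For $r_0=1/(2\tau^2)$, a shift of the Gaussian density gives

$$\mathbb E\big[\mathbf 1_V(z+\tau W)\,\Phi_{r_0}(x)\big]=\psi(x)e^{-r_0\|x-z\|^2}.$$

By (F2), this function has norm at most 1 in $\mathcal H_{r_0}$. For $r_1=s-r_0\ge r_0$,

$$\mathbb E\big[\langle W,v\rangle\,\Phi_{r_1}(x)\big]/\sqrt{2r_1}=\langle v,x-z\rangle e^{-r_1\|x-z\|^2}.$$

This function has norm at most $\|v\|/\sqrt{2r_1}\le\tau\|v\|$ in $\mathcal H_{r_1}$. Multiply the two functions and apply (F3). ∎

**Proof of Lemma 3.** We omit the argument $x$ and the superscript $\theta$. Let $z_*$ be a nearest midpoint. Call $p$ *near* if $\Delta_p\le\frac{25}{16}\Delta_*$, and *far* otherwise.

**Step 1: Far pairs are rarely selected.** Selecting $p$ requires $2\tau\langle W,z_p-z_*\rangle\ge\Delta_p-\Delta_*$. Also, $\|z_p-z_*\|\le\sqrt{\Delta_p}+\sqrt{\Delta_*}$. For far $p$ we have $\sqrt{\Delta_p}-\sqrt{\Delta_*}\ge\sqrt{\Delta_p}/5$, so the Gaussian tail bound gives

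$$\psi_p\le\exp\Big(-\frac{(\sqrt{\Delta_p}-\sqrt{\Delta_*})^2}{8\tau^2}\Big)\le e^{-L\Delta_p/\theta}. \tag{6}$$

**Step 2: Separate gain and error.** Write $Q_p=Q(e^{-\Delta_p/(3K\theta)})\in[0,1]$. By (4),

$$yF_\theta\ge\frac7{16}\Delta_*\sum_{\rm near}\psi_pQ_p-\sum_{\rm far}\psi_p\Delta_p . \tag{7}$$

The function $u\mapsto ue^{-Lu/\theta}$ decreases on $[\theta,\infty)$, and $Ne^{-L}\le1/4$.

In the last sum of (7), the terms with $\Delta_p\le\theta$ total at most $\theta$, because $\sum_p\psi_p=1$. By (6), the other terms total at most $N\theta e^{-L}\le\theta/4$. This proves the first claim.

**Step 3: The case $w\ge1$.** Now every $\Delta_p$ is at least $\Delta_*\ge\theta$. So the last sum of (7) is at most

$$N\Delta_*e^{-Lw}\le\tfrac14\Delta_*e^{-3(w-1)}.$$

By (6), the far pairs have total probability at most $1/4$. If also $w\le K$, every near pair has $e^{-\Delta_p/(3K\theta)}\ge e^{-25/48}>1/2$, and hence $Q_p\ge1/2$. The first term of (7) is then at least $\frac7{16}\cdot\frac34\cdot\frac12\Delta_*\ge\Delta_*/7$. ∎

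**Proof of Theorem 1.**

**Step 1: The margin.** Fix an admissible $(x,y)$. Since $\gamma\le\Delta_*\le2$, the range of integration in (5) contains $[\Delta_*/K,\Delta_*]$. Apply Lemma 3, and substitute $\theta=\Delta_*/w$ on the part $\theta\le\Delta_*$. This gives

$$yf^\star(x)\ge\Delta_*^{-\eta}\Big(\frac17\int_1^Kw^\eta\,dw-\frac14\int_1^\infty w^\eta e^{-3(w-1)}\,dw\Big)-\frac54\int_{\Delta_*}^\infty\theta^{-1-\eta}\,d\theta .$$

Using $1\le w^\eta\le w$ and $K-1\ge24/\eta$, we obtain

$$yf^\star(x)\ge\Delta_*^{-\eta}\Big(\frac{K-1}7-\frac19-\frac5{4\eta}\Big)\ge2\Delta_*^{-\eta}\ge1 .$$

**Step 2: The norm at one scale.** Expanding $Q$ gives $F_\theta=\sum_jc_jF_{\theta,j}$, where

$$F_{\theta,j}=\sum_p\psi_p^\theta\,g_p\,e^{-s\Delta_p},\qquad s=s_j(\theta)=\frac j{3K\theta}\in\Big[\frac{200L}\theta,\frac{400L}\theta\Big].$$

Thus $s\ge\tau^{-2}$, and $s\ge1$ for $\theta\le2$. Lemma 2, applied to each Voronoi cell, gives $\|F_{\theta,j}\|_{\mathcal H_s}^2\le12N^2\tau^2$.

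**Step 3: Combine the scales.** Fix $j$ and let $G_j=\int_{\gamma/K}^2F_{\theta,j}\,\theta^{-2-\eta}\,d\theta$. For a finite sum as in (F1), put

$$\mathcal E(s)=\sum_{i,l}a_ia_le^{-s\|u_i-u_l\|^2}\ge0 .$$

Step 2 bounds $|\sum_ia_iF_{\theta,j}(u_i)|$ by $\sqrt{12}\,N\tau\sqrt{\mathcal E(s_j(\theta))}$. The Cauchy–Schwarz inequality and the change of variable $s=s_j(\theta)$ now give

$$\Big|\sum_ia_iG_j(u_i)\Big|^2\le\int_{\gamma/K}^2\frac{12N^2\tau^2\,\theta^{-4-2\eta}}{\varrho(s_j)\,|s_j'|}\,d\theta\;\cdot\int_0^\infty \mathcal E(s)\varrho(s)\,ds .$$

By (3), the second integral is the quadratic form of the Laplacian kernel. So, by (F1), the first integral bounds $\|G_j\|_{\mathcal H}^2$.

Since $|s_j'|=s_j/\theta$, we have $\varrho(s_j)|s_j'|\ge1/(5\theta\sqrt{s_j})$. We also have $\tau^2\sqrt{s_j}\le\sqrt\theta/10$. Therefore

$$\|G_j\|_{\mathcal H}^2\le6N^2\int_{\gamma/K}^\infty\theta^{-5/2-2\eta}\,d\theta\le4N^2(K/\gamma)^{3/2+2\eta}.$$

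Sum over $j$ and restrict to $\mathbb R^d$. This gives

$$\|f^\star\|_{\mathcal H}\le2\cdot9^Mn^2(K/\gamma)^{3/4+\eta}.$$

The theorem follows because $M=O(\eta^{-1}\ln n)$ and $K=O(1/\eta)$. ∎

**Proof of Proposition 2.** For $j=2,\dots,d$, the examples $(\pm2\gamma e_1+\sqrt\gamma\,e_j,\pm1)$ are admissible, because $(1-2\gamma)^2+\gamma\le(1-\gamma)^2$. Let $\mu_\pm$ be the averages of their feature vectors over $j$. Then

$$\|\mu_+-\mu_-\|^2\le\frac{2(1-e^{-4\gamma})}{d-1}+2\Big(e^{-\sqrt{2\gamma}}-e^{-\sqrt{2\gamma+16\gamma^2}}\Big)\le(8+8\sqrt2)\gamma^{3/2}\le20\gamma^{3/2}.$$

Unit margin gives $\langle f,\mu_+-\mu_-\rangle\ge2$, and the claim follows. ∎

## Appendix B: Proof of the Convergence Rate

**Proof of Theorem 2.** Fix a horizon $T$. As in Dai et al. (2014), compare $f_t$ with $h_t=\sum_{l\le t}\tilde y_lk(\tilde x_l,\cdot)$. Both sequences are held constant after the algorithm stops.

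**Step 1: Error due to random features.** For both kernels, $\Pr[\|\omega\|>A]\le\sqrt d/A$. For RBF this is Markov's inequality. For the Laplacian kernel it follows from $\Pr[|Z|<u]\le u$.

Take $A=2T\sqrt d/\beta$. With probability at least $1-\beta/2$, the first $T$ frequencies have norm at most $A$. Both kernels are 1-Lipschitz, so $f_t-h_t$ is then $T(A+1)$-Lipschitz for all $t\le T$.

Cover the $n$ balls by a net of mesh $1/(T(A+1))$ and size $S\le n(3T(A+1))^d$. At each net point, $f_t-h_t$ is a martingale with increments bounded by 2, since $\tilde x_t$ is chosen before $\omega_t$. Put $\Lambda=\ln(4TS/\beta)$. By Azuma's inequality and a union bound, with probability at least $1-\beta$ overall,

$$|f_t(x)-h_t(x)|\le E:=\sqrt{8T\Lambda}+1$$

for all $t\le T$ and all $x$ in the balls.

**Step 2: The number of updates.** We use the argument of Novikoff (1962). Suppose that the bound above holds and that $T$ updates occur. Each update has $\tilde y_th_{t-1}(\tilde x_t)\le E$, so $\|h_T\|^2\le T(1+2E)$.

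The inner product of $h_T$ with the unit-margin function is at least $T$. Hence

$$T\le B^2(1+2E)\le9B^2\sqrt{T\Lambda},$$

that is, $T\le81B^4\Lambda$. Since $\Lambda=O(d\ln(Tnd/\beta))$, this fails when $T$ is a sufficiently large constant multiple of $dB^4\ln(Bnd/\beta)$.

The last assertion follows from Theorem 1 with $\eta=1/4$. ∎

## Appendix C: Proofs for the RBF Kernel

**Proof of Theorem 3.**

**Step 1: The dataset.** Put

$$q=\Big\lfloor\frac{2\ln n}{\ln(1/\gamma)}\Big\rfloor\ge1,\qquad J=\Big\lfloor\frac q{48\sqrt\gamma}\Big\rfloor,\qquad D=2J,\qquad d'=d-q-1 .$$

The assumptions give

$$4q\le D\le\frac q{24\sqrt\gamma},\qquad D\ge\frac{\ln n}{48\sqrt\gamma\,\ln(1/\gamma)},\qquad d'\ge\frac{2D}\gamma .$$

It suffices to bound the probability by $500t^2e^{-10^{-10}D}$.

Let $n_0=\binom{D+q}q$. Then $n_0\le4^D$ and

$$n_0\le(2eD/q)^q\le(4\sqrt\gamma)^{-q}\le n .$$

By the volume bound for maximal packings, the unit ball of $\mathbb R^q$ contains a set $\mathcal U$ of $n_0$ points at mutual distances at least $4\sqrt\gamma$.

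The polynomials of degree less than $D$ on $\mathbb R^q$ form a space of dimension less than $n_0$. So there are real numbers $\lambda_u$ with $\sum_{u\in\mathcal U}|\lambda_u|=1$ and $\sum_u\lambda_uP(u)=0$ for every such polynomial $P$. Let $y_u$ be the sign of $\lambda_u$, with $y_u=1$ if $\lambda_u=0$. Both labels occur, since $\sum_u\lambda_u=0$.

The training points are

$$x_u=\big(u,\;y_u(1-2\gamma),\;0\big)\in\mathbb R^q\times\mathbb R\times\mathbb R^{d'} .$$

They lie in the ball of radius 2, and the middle coordinate separates them linearly. Oppositely labeled points have squared distance at least $16\gamma+(2-4\gamma)^2\ge4$. Moreover, $((u,0,\xi),y_u)$ is admissible whenever $\|\xi\|\le\sqrt\gamma$.

Write a robust function of the form (2) as

$$f(x)=\sum_{\nu\in\Omega}w_\nu e^{\mathrm i\nu^Tx},\qquad \Omega=\{0,\pm\omega_1,\dots,\pm\omega_t\}.$$

Let $R=\max_{\nu\ne0}|w_\nu|$, attained at $\nu=\omega_a$. Since $f$ is not constant, $R>0$. Put $\rho=1/(\sigma\sqrt D)$.

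**Step 2: Small bandwidths, $\rho\ge10^{-4}$.** Let $\xi$ be uniform on $\{\pm1/(2\sqrt d)\}^d$, so that $\|\xi\|=1/2\le\epsilon$. Define

$$\chi(\nu)=\mathbb E e^{\mathrm i\nu^T\xi}=\prod_{j=1}^d\cos\frac{\nu_j}{2\sqrt d},\qquad \Gamma=\sum_{\nu\ne\nu'\in\Omega}|\chi(\nu-\nu')| .$$

Each difference $\nu-\nu'$ is a centered isotropic Gaussian with coordinate variance at least $10^{-8}D$. Since $D\le d$,

$$\mathbb E\,\chi(\nu-\nu')^2\le\Big(\frac{1+e^{-10^{-8}D/(2d)}}2\Big)^d\le e^{-10^{-8}D/8}.$$

Markov's inequality gives $\Pr[\Gamma\ge1/3]\le27t^2e^{-10^{-8}D/16}$.

Suppose that $\Gamma<1/3$. For every $u$, the mean $\mathbb E_\xi f(x_u+\xi)$ is within $\Gamma R$ of $w_0$. These means take both signs, so $|w_0|\le\Gamma R$. Since $f$ has constant sign on each ball, $\mathbb E_\xi|f(x_u+\xi)|\le2\Gamma R$. On the other hand,

$$\big|\mathbb E_\xi\, f(x_u+\xi)\,e^{-\mathrm i\omega_a^T(x_u+\xi)}\big|\ge R-\Gamma R .$$

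These two inequalities contradict $\Gamma<1/3$.

**Step 3: Large bandwidths, $\rho<10^{-4}$.** Let $\omega_l'\in\mathbb R^q$ and $\zeta_l\in\mathbb R^{d'}$ be the first and last blocks of $\omega_l$. Consider the following conditions, for all $l$ and all $l'\ne l$:

$$\|\omega_l'\|\le2\rho D,\qquad \|\zeta_l\|\ge\frac{\rho D}{\sqrt\gamma},\qquad \frac{|\langle\zeta_{l'},\zeta_l\rangle|}{\|\zeta_l\|}\le\rho D . \tag{8}$$

Their individual failure probabilities are at most

$$\Pr[\chi_q^2>4D]\le2^{q/2}e^{-D},\qquad \Pr[\chi_{d'}^2<d'/2]\le e^{-d'/16},\qquad 2e^{-D/2}.$$

Thus (8) holds except with probability $4t^2e^{-D/2}$. Assume that it holds.

We first show that $f$ is small on a ball. Taylor's theorem and the choice of $\lambda$ give

$$\Big|\sum_u\lambda_ue^{\pm\mathrm i\omega_l'^Tu}\Big|\le\frac{(2\rho D)^D}{D!}\le(6\rho)^D .$$

Hence $|\sum_u\lambda_uf(u,0,\xi)|\le2tR(6\rho)^D$ for every $\xi\in\mathbb R^{d'}$. When $\|\xi\|\le\sqrt\gamma$, robustness makes every term of this sum nonnegative. Choose $u_0$ with $|\lambda_{u_0}|\ge1/n_0\ge4^{-D}$. Then

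$$|f(u_0,0,\xi)|\le2tR\,(24\rho)^{2J}\qquad\text{whenever }\|\xi\|\le\sqrt\gamma . \tag{9}$$

We now isolate the largest feature by a finite difference. For $m=0,\dots,J$, put $\xi_m=m\rho\,\zeta_a/\|\zeta_a\|^2$. By (8), $\|\xi_m\|\le\sqrt\gamma$.

From $\xi_m$ to $\xi_{m+1}$, the phase of frequency $\nu$ advances by a fixed amount $\varphi_\nu$. We have $\varphi_0=0$ and $\varphi_{\pm\omega_a}=\pm\rho$. By (8), every other frequency has $|\varphi_\nu|\le\rho\sqrt\gamma\le\rho/100$.

Let $P(z)=(z-1)^{J-1}(z-e^{-\mathrm i\rho})=\sum_mP_mz^m$, so that $\sum_m|P_m|\le2^J$. The sum $\sum_mP_mf(u_0,0,\xi_m)$ multiplies the component of frequency $\nu$ at $(u_0,0,0)$ by $P(e^{\mathrm i\varphi_\nu})$. This factor

- vanishes for $\nu=0$ and $\nu=-\omega_a$;
- has modulus at least $(\rho/2)^J$ for $\nu=\omega_a$;
- has modulus at most $200(\rho/100)^J$ for every other $\nu$.

Combining these facts with (9), we get

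$$(\rho/2)^J-400t(\rho/100)^J\le2^J\cdot2t\,(24\rho)^{2J}.$$

Dividing by $(\rho/2)^J$ gives

$$1\le400t\cdot50^{-J}+2t(2304\rho)^J\le402\,t\,2^{-D}.$$

If this inequality holds, the claimed probability bound exceeds 1. Otherwise no robust function exists under (8). ∎

**Proof of Proposition 3.** We use Chebyshev amplification, as in Klivans and Servedio (2004). Let $\Pi$ be the orthogonal projection onto the span of the data, and put $r_l(x)=\|\Pi x-x_l\|^2$.

If $\|x-x_i\|\le\epsilon$, then $r_i(x)\le1-\gamma$. Also, $r_l(x)\in[1,25]$ whenever $y_l\ne y_i$.

The Chebyshev polynomial satisfies $\mathsf T_m(1+z)\ge\frac12(1+\sqrt{2z})^m$ for $z\ge0$. So some $m=O(\gamma^{-1/2}\ln n)$ has $\mathsf T_m(1+\gamma/12)^2\ge2n$. Define

$$f(x)=e^{(9-\|x\|^2)/2}\sum_{l=1}^ny_l\,\mathsf T_m\Big(\frac{13-r_l(x)}{12}\Big)^2 .$$

On the ball around $x_i$, the prefactor is at least 1. The $i$-th square is at least $2n$, every square from the other class is at most 1, and squares from the same class have the correct sign. So $f$ has unit margin.

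The sum is a polynomial of degree at most $4m$ in at most $n$ orthonormal coordinates. The absolute values of its coefficients total $n^{O(m)}$. Expanding $e^{\langle x,x'\rangle}$ and using (F2) shows that $x^\alpha e^{-\|x\|^2/2}$ has norm at most $\sqrt{\alpha!}\le(4m)^{2m}$ when $|\alpha|\le4m$. Hence $\ln\|f\|=O(m\ln(nm))$, which gives the claim. ∎
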